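\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fa}{\mathfrak a}
\newcommand{\bp}{\mathbf p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Aone}{\mathbf{(A_1)}}
\newcommand{\Atwo}{\mathbf{(A_2)}}

\begin{document}

\title{Local stabilization of nondegenerate equilibria of a nonlinear Cahn--Hilliard system by the boundary heat flux, for all but finitely many couplings}
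\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conserved phase field system with quartic potential in a smooth bounded domain of any dimension. The only control is the heat flux through a part of the boundary of positive measure. We prove that every nondegenerate stationary solution, constant or not, is locally exponentially stabilized, among states with the same mass, for all but finitely many values of the coupling constant. Outside a countable set of values, every decay rate can be attained. The feedback is linear, finite-dimensional and explicit. For an arbitrary stationary solution we give a necessary and sufficient condition for a linear-in-the-data decay estimate with prescribed rate, and we show that exceptional couplings do occur. The main step is a unique continuation result for the eigenvectors of the linearized operator, proved by the maximum principle on a complex spectral curve.
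\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded connected open subset of $\R^d$, $d\ge1$, with boundary $\Gamma$ of class $C^\infty$ and outer normal $\mathbf n$. Fix a set $\Gamma_1\subset\Gamma$ of positive surface measure (one or both endpoints if $d=1$), and put $\Gamma_2=\Gamma\setminus\Gamma_1$. We deal with the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
(\theta+l_0\varphi)_t-\Delta\theta=0,\qquad \varphi_t-\Delta\mu=0&\text{in }(0,\infty)\times\Omega,\\[3pt]
\mu=-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta&\text{in }(0,\infty)\times\Omega,
\end{array}\right.
\end{equation}
under the boundary and initial conditions
\begin{gather}
\dn\varphi=\dn\mu=0\ \text{ on }\Gamma,\qquad \dn\theta=u\ \text{ on }\Gamma_1,\qquad \dn\theta=0\ \text{ on }\Gamma_2,\label{bc}\\
\varphi(0)=\varphi_o,\qquad\theta(0)=\theta_o.\label{ic}
\end{gather}
This is Caginalp's conserved phase field model \cite{Cag} for a temperature $\theta$, an order parameter $\varphi$ and a chemical potential $\mu$. The potential is $F(r)=(r^2-1)^2/4$, the constants $\nu,l_0,\gamma_0$ are positive, and $u$ is the control. We call
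\[
l:=\gamma_0l_0
\]
the \emph{coupling constant}.

A stationary solution of the uncontrolled problem consists of a constant $\theta_\infty$ and a function $\varphi_\infty$ such that
\begin{equation}\label{stat}
-\nu\Delta\varphi_\infty+F'(\varphi_\infty)=\text{const}\ \text{ in }\Omega,\qquad\dn\varphi_\infty=0\ \text{ on }\Gamma.
\end{equation}
Solutions of \eqref{stat} with finite energy are bounded, by a truncation argument, and hence belong to $C^\infty(\overline\Omega)$. Note that \eqref{stat} does not involve $l$. We say that $\varphi_\infty$ is \emph{nondegenerate} if no nonzero function $y$ with zero mean and $\dn y=0$ makes $-\nu\Delta y+F''(\varphi_\infty)y$ constant.

Our aim is to drive $(\varphi,\theta)$ exponentially to $(\varphi_\infty,\theta_\infty)$ by a feedback. No choice of $u$ changes the mean of $\varphi$, so we must require
\begin{equation}\label{mass}
\int_\Omega\varphi_o=\int_\Omega\varphi_\infty .
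\end{equation}

With interior controls in both equations, local stabilization was proved by Barbu, Colli, Gilardi and Marinoschi \cite{BCGM} when $\nabla\varphi_\infty$ and $\Delta\varphi_\infty$ are small. Azmi, Fritz and Rodrigues \cite{AFR} obtained semiglobal stabilization to trajectories, with actuators in both equations distributed over the domain. The boundary problem \eqref{sys}--\eqref{ic} was introduced by Colli, Gilardi and Munteanu \cite{CGM}, whose paper is the closest to ours. They use the proportional feedbacks presented in \cite{Mun}. Their Theorem~2.1 concerns a linear system in which $F''(\varphi_\infty)$ is replaced by a constant. It assumes that the null eigenvalue is double and that the negative eigenvalues are simple. (It is stated without \eqref{mass}, which is needed there too.) The recent boundary stabilization results \cite{KM,Pri} concern other linearized Cahn--Hilliard models, and act directly on the boundary conditions for the order parameter. Boundary control through the temperature alone was studied in \cite{GS} for the nonconserved model on an interval. We know of no earlier result for the nonlinear problem \eqref{sys}--\eqref{ic}, or for its linearization at a general nonconstant state.

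Our main result is Theorem~\ref{main}. It says in particular the following.
\begin{itemize}
\item Let $\varphi_\infty$ be nondegenerate. For \emph{all but finitely many} $l>0$, the \emph{nonlinear} system is exponentially stabilized in $L^2\times L^2$, for data that satisfy \eqref{mass} and are close to the target in the dual norm of $H^1(\Omega)$. Outside a countable set of values of $l$, any rate can be prescribed. The oscillation of $\varphi_\infty$ and the multiplicities of the nonzero eigenvalues are not restricted.
\item The feedback has the explicit form
\begin{equation}\label{fb}
u=-\sum_{j=1}^N\big(\mathbf Q^{-1}\mathbf x\big)_j\,g_j .
\end{equation}
Here $\mathbf x$ lists the first $N$ modes of the deviation from the target, the $g_j$ come from boundary traces of adjoint eigenvectors, and $\mathbf Q$ is a weighted Gram matrix of the $g_j$; see \eqref{Q} and \eqref{xj}.
\item For any stationary solution, degenerate or not, the conditions of the theorem are also necessary for the decay estimate \eqref{decay}, even if open-loop controls are allowed. The finite exceptional set can be nonempty, even when $\Gamma_1=\Gamma$.
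\end{itemize}

It is well known that stabilizability of parabolic systems reduces to Fattorini's unique continuation criterion for eigenvectors \cite{Fat,BT}. The difficulty lies in checking it. In our case the eigenvalue problem has order six, and only four boundary data vanish on $\Gamma_1$, so there is no local uniqueness theorem to apply. Proving unique continuation for generic values of a parameter is an established idea \cite{LZ,BL}. However, we keep the domain and the target fixed, and the natural reference value $l=0$ gives no direct information, since there the control does not reach $\varphi$.

We therefore let both the eigenvalue and the coupling be complex. The pairs at which the criterion fails form an analytic subset of $\C^2$. If this set contained a curve, the maximum principle would let us follow the curve to infinity while the spatial frequency of the eigenvectors stays bounded. In the limit we would find a Neumann eigenfunction of the Laplacian that vanishes on $\Gamma_1$, which is impossible.

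The matrix $\mathbf Q$ comes from the classical Gramian method of Bass (see \cite{Arm,Urq}). Our use of the maximum principle is inspired by the theory of analytic multifunctions \cite[Chapter VII]{Aup}.

\section{Design of a proportional stabilizing feedback}

We write $H=L^2(\Omega)$ and $V=H^1(\Omega)$. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $H$ or $H\times H$, the symbols $\|\cdot\|_0$ and $\ip\cdot\cdot_0$ to $L^2(\Gamma_1)$, and $\|\cdot\|_p$ to $L^p(\Omega)$. The letter $c$ denotes positive constants that may change from line to line.

Let $\Pi v$ be the mean value of $v$, and set $P=I-\Pi$, $H_0=PH$ and $V_0=V\cap H_0$. Let $A$ be the operator $-\Delta$ in $H_0$ with Neumann conditions. Its eigenvalues are $0<k_1\le k_2\le\dots$, with orthonormal eigenfunctions $e_1,e_2,\dots$; we let $e_0$ be the normalized constant. We put
\[
G:=A^{-1}P+\Pi,\qquad (v,w)_*:=\ip v{Gw}.
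\]
The norm $\|\cdot\|_*$ is equivalent to that of $V'$, the operator $G$ extends to an isomorphism from $V'$ onto $V$, and
\begin{equation}\label{interp}
\|v\|^2\le\|\nabla v\|\,\|v\|_*\qquad\text{for }v\in V_0.
\end{equation}

We use the change of unknowns of \cite{BCGM,CGM}:
\begin{equation}\label{change}
y:=\varphi-\varphi_\infty,\qquad z:=\alpha_0(\theta-\theta_\infty+l_0y),\qquad \alpha_0:=\sqrt{\gamma_0/l_0},\qquad\gamma:=\sqrt l .
\end{equation}
Then $z-\gamma y=\alpha_0(\theta-\theta_\infty)$, and \eqref{sys} becomes
\begin{equation}\label{yz}
y_t=\Delta\big(-\nu\Delta y+ay+R(y)-\gamma(z-\gamma y)\big),\qquad z_t=\Delta(z-\gamma y),
\end{equation}
where
\[
a:=F''(\varphi_\infty)=3\varphi_\infty^2-1,\qquad R(y):=3\varphi_\infty y^2+y^3 .
\]
We refer to this as the \emph{nonlinear case}. We also treat the \emph{linear case}, in which $R=0$ and $a$ is any real function in $L^\infty(\Omega)$. It covers both the true linearization and the system of \cite{CGM}.

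Let $\cH$ be the completion of $H_0\times H$ for the product scalar product $(\cdot,\cdot)_*$. Let $\cV:=V_0\times H$, with $\|Y\|_\cV^2=\|\nabla y\|^2+\|z\|^2$ for $Y=(y,z)$. Testing the two equations \eqref{yz} by $G\tilde y$ and $G\tilde z$ and using \eqref{bc}, we obtain
\begin{equation}\label{weak}
\frac d{dt}(Y,\tilde Y)_*+\fa(Y,\tilde Y)+\int_\Omega R(y)\tilde y=\alpha_0\ip u{G\tilde z}_0
\end{equation}
for all $\tilde Y=(\tilde y,\tilde z)\in\cV$ with $\tilde y\in L^4(\Omega)$, where
\[
\fa(Y,\tilde Y):=\nu\int_\Omega\nabla y\cdot\nabla\tilde y+\ip{ay}{\tilde y}+\ip{Pz-\gamma y}{P\tilde z-\gamma\tilde y}.
\]
The form $\fa$ is symmetric and continuous on $\cV$. By \eqref{interp}, there is $c_0>0$ such that
\begin{equation}\label{garding}
\fa(Y,Y)\ge c_0\|Y\|_\cV^2-c\|Y\|_*^2 .
\end{equation}

A \emph{solution} is a function $Y$ that satisfies \eqref{weak} and $Y(0)=Y_o$, with
\[
Y\in C([0,T];\cH)\cap L^2(0,T;\cV),\qquad y\in L^4((0,T)\times\Omega)\qquad\text{for every }T>0.
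\]
In the linear case the $L^4$ requirements are dropped. Condition \eqref{mass} means that $y_o\in H_0$.

\begin{lemma}\label{wp}
Let $Y_o\in H_0\times H$. Suppose that $u\in L^2_{\rm loc}([0,\infty);L^2(\Gamma_1))$ is given, or that $u=\mathcal KY$ with $\mathcal K:\cH\to L^2(\Gamma_1)$ linear and bounded. Then there is a unique solution. The functions $\|y\|_*^2$ and $\|z\|_*^2$ are locally absolutely continuous, and the energy identities obtained by testing with $(y,0)$ and $(0,z)$ hold. If $u=\mathcal KY$, then
\begin{equation}\label{growth}
\|Y(t)\|\le e^{c(t-s)}\|Y(s)\|\qquad\text{for }0\le s\le t .
\end{equation}
\end{lemma}

\begin{proof}
We consider the nonlinear case; the linear one is simpler. The map $y\mapsto(a+1)y+R(y)=(\varphi_\infty+y)^3-\varphi_\infty^3$ is increasing and has cubic growth. Moreover,
\begin{equation}\label{coer}
yR(y)\ge\tfrac12y^4-cy^2,\qquad\|G\tilde z\|_0\le c\|\tilde z\|_* .
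\end{equation}
By \eqref{interp} and \eqref{garding}, the operator in \eqref{weak} therefore becomes monotone and coercive after a multiple of the identity of $\cH$ is added. Existence, uniqueness, the energy identities and the weak convergence of Galerkin approximations then follow from the theory of monotone parabolic equations \cite[Chapter 2, Section 1]{Lio}.

To prove \eqref{growth}, we use the Galerkin scheme built on the $e_j$. Their span is dense in $V\cap L^4(\Omega)$, as one sees by regularizing with the Neumann heat semigroup. Testing the approximate problem by $(Ay,G^{-1}z)$ gives
\[
\frac12\frac d{dt}\|Y\|^2+\nu\|Ay\|^2+\|\nabla(z-\gamma y)\|^2
=-\ip{ay}{Ay}-\int_\Omega\nabla R(y)\cdot\nabla y+\alpha_0\ip{\mathcal KY}z_0 .
\]
By Young's inequality,
\[
\nabla R(y)\cdot\nabla y=(3y^2+6\varphi_\infty y)|\nabla y|^2+3y^2\nabla\varphi_\infty\cdot\nabla y\ge-c\,(|\nabla y|^2+y^2).
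\]
We also have $\|\nabla y\|^2\le\|y\|\,\|Ay\|$ and
\[
|\ip{\mathcal KY}z_0|\le c\|Y\|\big(\|z\|+\|\nabla(z-\gamma y)\|+\|\nabla y\|\big).
\]
Hence $\frac d{dt}\|Y\|^2\le c\|Y\|^2$. In the limit we obtain \eqref{growth} for $s=0$. The general case follows by uniqueness, since the closed loop is autonomous.
\end{proof}

\subsection{The linearized operator}

We allow the actuators to be prescribed in advance. Let $U$ be a closed subspace of $L^2(\Gamma_1)$, in which the control must take its values. For $v\in V$, let $\cC v$ be the orthogonal projection of $v|_{\Gamma_1}$ onto $U$. Our standing assumption is
\[
\Aone:\qquad \cC e\ne0\ \text{ for every Neumann eigenfunction $e$ of $-\Delta$, constants included.}
\]
It involves neither the target nor the physical constants, and it holds when no constraint is imposed on $u$.

\begin{lemma}\label{neumann}
The space $U=L^2(\Gamma_1)$ satisfies $\Aone$. If all Neumann eigenvalues have multiplicity at most $m$, then $\Aone$ also holds for the span of a generic $m$-tuple of functions in $L^2(\Gamma_1)$.
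\end{lemma}

\begin{proof}
Let $e\in C^\infty(\overline\Omega)$ solve $-\Delta e=ke$, $\dn e=0$, and suppose that $e=0$ on $\Gamma_1$. If $d=1$, clearly $e=0$. Otherwise, let $x_0$ be a density point of $\Gamma_1$. Then $e|_\Gamma$ vanishes to infinite order at $x_0$. In boundary normal coordinates, the condition $\dn e=0$ and the equation show recursively that all derivatives of $e$ vanish at $x_0$. The even reflection of $e$ solves the eigenvalue equation for the reflected metric, which is Lipschitz. For such metrics a solution that vanishes to infinite order at a point is zero \cite{AKS}. Thus $e=0$ near $x_0$, and then in $\Omega$.

Consequently, the trace on $\Gamma_1$ is injective on each eigenspace. If the eigenspace has dimension at most $m$, the $m$-tuples whose span makes $\cC$ injective on it form a dense open subset of $L^2(\Gamma_1)^m$. Baire's theorem concludes the proof.
\end{proof}

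In particular, if the Neumann spectrum is simple, a single actuator satisfies $\Aone$.

We now introduce the operators
\[
M:=\nu A+Pa:\ D(A)\to H_0,\qquad T(\zeta):=(M-\zeta A^{-1})(A-\zeta):\ D(A^2)\to H_0,
\]
where $Pa$ is the map $v\mapsto P(av)$. Nondegeneracy means $\ker M=\{0\}$. We shall only need the weaker condition
\[
\Atwo:\qquad\text{if }y\in\ker M,\ \varkappa\in\R\ \text{ and }\ \cC(A^{-1}y+\varkappa)=0,\ \text{ then }y=0 ,
\]
which does not involve $l$. For $\omega\ge0$ we define the \emph{exceptional set}
\begin{equation}\label{E}
\cE_\omega:=\left\{l>0:\ \begin{array}{l}T(\lambda)q=l\lambda q\ \text{ and }\ \cC q=0\ \text{ for some}\\ \lambda\in(-\infty,\omega]\setminus\{0\}\ \text{ and }\ q\in D(A^2)\setminus\{0\}\end{array}\right\}.
\end{equation}
It depends only on $\Omega$, $U$, $\nu$, $a$ and $\omega$.

The embedding $\cV\subset\cH$ is compact and dense. By \eqref{garding}, there are numbers $\lambda_1\le\lambda_2\le\dots\to\infty$ and an orthonormal basis $Y_j=(y_j,z_j)$ of $\cH$ such that
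\[
\fa(Y_j,\tilde Y)=\lambda_j(Y_j,\tilde Y)_*\qquad\text{for all }\tilde Y\in\cV .
\]
Zero is an eigenvalue, with eigenvector $(0,1)$. Given $\omega\ge0$, let $N\ge1$ be the index for which $\lambda_N\le\omega<\lambda_{N+1}$. Fix $\beta>\omega$ and set
\begin{equation}\label{Q}
g_j:=\alpha_0\,\cC Gz_j\in U,\qquad\mathbf Q:=\left(\frac{\ip{g_i}{g_j}_0}{2\beta-\lambda_i-\lambda_j}\right)_{i,j=1}^N .
\end{equation}

\begin{lemma}\label{hautus}
Assume $\Aone$. The following statements are equivalent:
\begin{itemize}
\item[(a)] $\Atwo$ holds and $l\notin\cE_\omega$;
\item[(b)] $\cC Gz\ne0$ for every eigenvector $(y,z)$ with eigenvalue $\lambda\le\omega$;
\item[(c)] $\mathbf Q$ is positive definite.
\end{itemize}
In the nonlinear case, the eigenvectors are smooth on $\overline\Omega$.
\end{lemma}

\begin{proof}
Put $q=Gz$. Testing with $(0,\tilde z)$ and $(\tilde y,0)$, we see that the eigenvalue problem is equivalent to
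\begin{equation}\label{eig}
Pz-\gamma y=\lambda q,\qquad y\in D(A),\qquad My-\lambda A^{-1}y=\gamma\lambda q .
\end{equation}
If $a$ is smooth, a bootstrap in \eqref{eig} shows that $y$ and $z$ are smooth.

Let $\lambda\ne0$. The first equation forces $q$, and hence $z$, to have zero mean. So \eqref{eig} is equivalent to
\[
q\in D(A^2),\qquad z=Aq,\qquad\gamma y=(A-\lambda)q,\qquad T(\lambda)q=l\lambda q .
\]
For $\lambda=0$, it says that $y\in\ker M$ and $z=\gamma y+\varkappa$ with $\varkappa\in\R$; then $q=\gamma A^{-1}y+\varkappa$. Since $\cC1\ne0$, statements (a) and (b) are equivalent.

For $\eta\in\R^N$ we have
\[
\eta\cdot\mathbf Q\eta=\int_0^\infty\Big\|\sum_{j=1}^N\eta_je^{-(\beta-\lambda_j)t}g_j\Big\|_0^2\,dt .
\]
This vanishes if and only if $\sum_{\lambda_j=\lambda}\eta_jg_j=0$ for each eigenvalue $\lambda\le\omega$. Thus (b) and (c) are equivalent.
\end{proof}

\begin{remark}\label{compare}\rm
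Let $a$ be constant and $U=L^2(\Gamma_1)$, as in \cite{CGM}. The null eigenvalue of the operator used there has multiplicity $2+\dim\ker M$, so hypothesis $\mathbf{(H_0)}$ of that paper implies $\Atwo$. Moreover, $T(\lambda)$ is now a function of $A$, so the kernel of $T(\lambda)-l\lambda$ is a sum of Neumann eigenspaces. If $\lambda$ is a simple eigenvalue, then $q$ is a Neumann eigenfunction and $\cC q\ne0$. Hence hypothesis $\mathbf{(H_1)}$ of \cite{CGM} implies $l\notin\cE_0$.
\end{remark}

\begin{remark}\label{example}\rm
The set $\cE_0$ can be nonempty for a nondegenerate target. Let $\Omega$ be a ball, $\Gamma_1=\Gamma$, $U=L^2(\Gamma)$ and $\varphi_\infty=0$, so that $a=-1$. Take two radial Neumann eigenfunctions with eigenvalues $0<k<k'$. Both are constant on $\Gamma$, so some nontrivial combination $q$ of them vanishes on $\Gamma$. For $0<s<kk'/(k+k')$, put
\[
\nu=\frac{kk'+s^2}{kk'(s+k+k')},\qquad
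l=\frac{(k+s)(k'+s)\big(kk'-(k+k')s\big)}{s\,kk'(s+k+k')}>0 .
\]
A direct computation gives
\[
1-\nu k-\frac sk=\frac{(k'+s)\big(kk'-(k+k')s\big)}{kk'(s+k+k')}=\frac{ls}{k+s},
\]
and the same identity holds with $k$ and $k'$ exchanged. Therefore $T(-s)q=-lsq$, and $l\in\cE_0$. The target is nondegenerate unless $1/\nu$ is one of the $k_j$, which excludes at most countably many $s$.

In the same setting, $\Atwo$ fails if $1/\nu$ is a radial eigenvalue. It holds if $1/\nu=k_1$, although the target is then degenerate. Indeed, the first eigenfunctions are odd, so by Lemma~\ref{neumann} none of them is constant on $\Gamma$.
\end{remark}

\subsection{Unique continuation for the eigenvectors}

This subsection contains the main step. All spaces are complexified, which does not affect $\Aone$. We only use that $a$ is bounded, and we write $b=\|a\|_\infty$. Define
\[
\cZ:=\big\{(\zeta,\tau)\in\C^2:\ T(\zeta)q=\tau q\ \text{ and }\ \cC q=0\ \text{ for some }q\in D(A^2)\setminus\{0\}\big\}.
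\]

\begin{proposition}\label{discrete}
Under $\Aone$, the set $\cZ$ has no accumulation point in $\C^2$.
\end{proposition}

The proof needs three lemmas. We use two standard facts about analytic sets \cite[Chapter 1]{Chi}. First, the common zero set of any family of holomorphic functions is analytic. Second, if $\bp$ is a nonisolated point of a proper analytic subset of $\C^2$, there is a nonconstant holomorphic map $\psi$ from the unit disc into that set with $\psi(0)=\bp$ (Puiseux parametrization).

\begin{lemma}\label{analytic}
The set $\cZ$ is a closed analytic subset of $\C^2$, and it contains no line $\{\zeta\}\times\C$.
\end{lemma}

\begin{proof}
Expanding the product, we find
\[
T(\zeta)=\nu A^2+(Pa-\nu\zeta)A-\zeta Pa-\zeta+\zeta^2A^{-1}.
\]
Thus $\|(T(\zeta)-\nu A^2)q\|\le c(\zeta)\|Aq\|$. For $\tau<0$ we have $\|(\nu A^2-\tau)q\|\ge2\sqrt{\nu|\tau|}\,\|Aq\|$. So $(\zeta,\tau)\notin\cZ$ if $-\tau$ is large, which proves the last assertion.

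For $\bp=(\zeta,\tau)$, set $S(\bp)q=(T(\zeta)q-\tau q,\ \cC q)$. This is a polynomial family of bounded operators from $D(A^2)$ to $H_0\times U$, and $\cZ$ is the set where $S$ is not injective. Fix $\bp_0\in\C^2$. We have $\|A^2q\|\le c(\|S(\bp_0)q\|+\|Aq\|)$, and $D(A^2)$ is compactly embedded in $D(A)$. Hence $K_0=\ker S(\bp_0)$ has finite dimension $n$, and $S(\bp_0)$ is bounded below on the orthogonal complement $K_1$. Let $L:H_0\times U\to K_1$ be a bounded left inverse of $S(\bp_0)|_{K_1}$.

For $\bp$ near $\bp_0$, the operator $LS(\bp)|_{K_1}$ is invertible. If $n=0$, it follows that $\cZ$ is empty near $\bp_0$. If $n\ge1$, every element of $\ker S(\bp)$ has the form $q_0+J(\bp)q_0$, with
\[
q_0\in K_0,\qquad J(\bp):=-\big(LS(\bp)|_{K_1}\big)^{-1}LS(\bp)|_{K_0}.
\]
So $\bp\in\cZ$ if and only if $\Phi(\bp):=S(\bp)(I+J(\bp))$ is not injective on $K_0$. Let $v_1,\dots,v_n$ be a basis of $K_0$. The last condition says that $\det\big(\ell_i(\Phi(\bp)v_j)\big)=0$ for all bounded linear functionals $\ell_1,\dots,\ell_n$. These determinants are holomorphic in $\bp$.
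\end{proof}

Let $X\subset\cZ$ be the set of accumulation points of $\cZ$. It is closed, and through each of its points passes a nonconstant holomorphic disc contained in $X$. We must show that $X$ is empty. For $D\subset\C$ we write $X_D=X\cap(D\times\C)$. The next lemma is a form of Hadamard's three circles theorem on $X$.

\begin{lemma}\label{circles}
Let $D$ be a closed disc, let $D_1,D_2$ be closed discs in its interior, and let $\eta>0$. There is $\eta'\in(0,1)$, which depends only on $\eta$ and on $(D,D_1,D_2)$ up to a common dilation, with the following property.

Let $f$ be holomorphic near $X_D$, with $|f|\le1$ on $X_D$, and suppose that $\{\bp\in X_D:|f(\bp)|\ge\varepsilon\}$ is compact for each $\varepsilon>0$. If $|f|\ge\eta$ at some point of $X_{D_1}$, then there is a point of $X_{D_2}$ at which $|f|\ge\eta'$.
\end{lemma}

\begin{proof}
Let $h$ be a M\"obius map of $D$ onto the closed unit disc that vanishes at the centre of $D_2$. Choose $r\in(0,1)$ such that $\{|h|\le r\}\subset D_2$. Choose an integer $n\ge1$ such that $\max_{D_1}|h|^n<\eta$, and put $\eta'=\min\{\eta,r^n\}$.

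Let $\bp_0=(\zeta_0,\tau_0)\in X_{D_1}$ satisfy $|f(\bp_0)|\ge\eta$. If $|h(\zeta_0)|\le r$, we are done. Otherwise, consider $g(\zeta,\tau)=f(\zeta,\tau)h(\zeta)^{-n}$ on the part of $X_D$ where $r\le|h(\zeta)|\le1$. We have $|g(\bp_0)|>1$. By the compactness assumption, $|g|$ attains its maximum on a nonempty compact set $K$. Since $|g|\le1$ where $|h|=1$, we have $|h|<1$ on $K$.

Suppose that $|h|>r$ on $K$. Take a point of $K$ of maximal Euclidean norm and a nonconstant holomorphic disc $\psi$ in $X$ centred at it. Then $|g\circ\psi|$ has a local maximum at $0$, so it is constant near $0$. Thus $\psi$ maps a neighbourhood of $0$ into $K$, and $|\psi|^2$ has a local maximum at $0$. As $|\psi|^2$ is subharmonic with Laplacian $4|\psi'|^2$, the map $\psi$ is constant, a contradiction.

Hence $K$ contains a point where $|h|=r$. At that point $|f|=r^n|g|>r^n$.
\end{proof}

We next construct a holomorphic function on $\cZ$ that measures the spatial frequency of $q$. If $a=0$, the operator $T(\zeta)$ equals $t_\zeta(A)$, where
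\[
t_\zeta(\kappa):=\Big(\nu\kappa-\frac\zeta\kappa\Big)(\kappa-\zeta)=\nu\kappa^2-\nu\zeta\kappa-\zeta+\frac{\zeta^2}\kappa .
\]
For general $a$, let $T(\zeta)q=\tau q$ with $\zeta\notin\R$, and put $v=(A-\zeta)q$. Then $(t_\zeta(A)-\tau)(A-\zeta)^{-1}v=-P(av)$, so that
\begin{equation}\label{key}
\sum_{j\ge1}\left|\frac{t_\zeta(k_j)-\tau}{k_j-\zeta}\right|^2|\ip v{e_j}|^2\le b^2\|v\|^2 .
\end{equation}
Consider the sectors
\[
\Sigma=\{\zeta\ne0:|\arg\zeta-\pi/2|<\pi/8\},\qquad\Sigma'=\{\kappa\ne0:|\arg\kappa|<\pi/32\}.
\]
We have
\[
t_\zeta(\kappa)-t_\zeta(\kappa')=(\kappa-\kappa')\Big(\nu\kappa+\nu\kappa'-\nu\zeta-\frac{\zeta^2}{\kappa\kappa'}\Big).
\]
For $\zeta\in\Sigma$ and $\kappa,\kappa'\in\Sigma'$, the four terms $\nu\kappa$, $\nu\kappa'$, $-\nu\zeta$ and $-\zeta^2/(\kappa\kappa')$ have arguments in $(-5\pi/8,5\pi/16)$. This interval has length less than $\pi$. Therefore, with $c>0$ depending only on $\nu$,
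\begin{equation}\label{sector}
|t_\zeta(\kappa)-t_\zeta(\kappa')|\ge c\,|\kappa-\kappa'|\Big(|\kappa|+|\kappa'|+|\zeta|+\frac{|\zeta|^2}{|\kappa\kappa'|}\Big).
\end{equation}
In particular, $(\zeta,\kappa)\mapsto(\zeta,t_\zeta(\kappa))$ is injective on $\Sigma\times\Sigma'$, with nonzero Jacobian. It is thus biholomorphic onto an open set $\mathcal O\subset\C^2$. Let $\kappa(\zeta,\tau)$ be the second component of its inverse, and let $w:=\log\kappa(\zeta,\tau)$ be the principal logarithm. The function $w$ is holomorphic on $\mathcal O$.

\begin{lemma}\label{strip}
There are $\rho_*\ge1$ and $c_*>0$ such that every $(\zeta,\tau)\in\cZ$ with $\zeta\in\Sigma$ and $|\zeta|\ge\rho_*$ belongs to $\mathcal O$ and satisfies
\[
|\operatorname{Im}w(\zeta,\tau)|\le2c_*|\zeta|^{-1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{key}, some eigenvalue $k=k_j$ satisfies
\begin{equation}\label{near}
|t_\zeta(k)-\tau|\le b(k+|\zeta|).
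\end{equation}
Put $\sigma=c_*|\zeta|^{-1/2}$, and suppose that $|\zeta|\ge1$ and $\sigma\le1/20$. Then the disc $|\kappa-k|\le\sigma k$ lies in $\Sigma'$. On its boundary, \eqref{sector} gives
\[
|t_\zeta(\kappa)-t_\zeta(k)|\ge c_1\sigma\Big(k|\zeta|+\frac{|\zeta|^2}k\Big)\ge\frac{c_1\sigma}2\big(k|\zeta|+2|\zeta|^{3/2}\big)\ge\frac{c_1c_*}2\,(k+|\zeta|),
\]
where $c_1>0$ depends only on $\nu$. Choose $c_*>2b/c_1$, and then $\rho_*=\max\{1,400c_*^2\}$. By \eqref{near} and Rouch\'e's theorem, the equation $t_\zeta(\kappa)=\tau$ has a root in the disc. This root is $\kappa(\zeta,\tau)$, and its argument is at most $\arcsin\sigma\le2\sigma$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition \ref{discrete}]
Suppose that $X\neq\emptyset$.

\smallskip
\emph{Step 1: the projection of $X$ on the $\zeta$-plane is dense.} Let $O$ be the interior of the complement of the projection. Then $O\ne\C$. If $O\ne\emptyset$, pick $\zeta_*\in\partial O$. By Lemma~\ref{analytic}, there is $\tau_*$ with $(\zeta_*,\tau_*)\notin X$. So there are a closed disc $D$ centred at $\zeta_*$ and $\delta>0$ such that $|\tau-\tau_*|\ge\delta$ on $X_D$.

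Since $\zeta_*\in\partial O$, the interior of $D$ contains a closed disc $D_1$ with $X_{D_1}\ne\emptyset$ and a closed disc $D_2\subset O$. Lemma~\ref{circles} applies to $f=\delta/(\tau-\tau_*)$ and gives $X_{D_2}\ne\emptyset$. This is a contradiction.

\smallskip
\emph{Step 2: $X$ reaches infinity with bounded frequency.} From now on, let
\[
D=\{|\zeta-i|\le\tfrac13\},\qquad D_1=\{|\zeta-i|\le\tfrac1{10}\},\qquad D_2=\tfrac98D_1 .
\]
Then $D\subset\Sigma$, and $D_1,D_2$ lie in the interior of $D$. Put $\rho_n=2\rho_*(9/8)^n$ and $\varepsilon_n=3c_*\rho_n^{-1/2}$. On $\rho_nD$ we have $|\zeta|\ge\frac23\rho_n\ge\rho_*$. By Lemma~\ref{strip}, $w$ is holomorphic near $X_{\rho_nD}$, and
\begin{equation}\label{imw}
|\operatorname{Im}w|\le\varepsilon_n\qquad\text{on }X_{\rho_nD}.
\end{equation}

We construct points $\bp_n=(\zeta_n,\tau_n)\in X_{\rho_nD_1}$ by induction. Step 1 provides $\bp_0$. Given $\bp_n$, set $s_n=\operatorname{Re}w(\bp_n)$ and
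\[
f_n:=\exp\Big(-1-\frac{(w-s_n)^2}{\varepsilon_n^2}\Big).
\]
By \eqref{imw}, we have $|f_n(\bp_n)|\ge e^{-1}$ and
\begin{equation}\label{fn}
|f_n|\le\exp\Big(-\frac{(\operatorname{Re}w-s_n)^2}{\varepsilon_n^2}\Big)\le1\qquad\text{on }X_{\rho_nD}.
\end{equation}
On a subset of $X_{\rho_nD}$ where $|f_n|\ge\varepsilon>0$, the function $w$ is bounded, and hence so is $\tau=t_\zeta(e^w)$. This gives the compactness required in Lemma~\ref{circles}.

That lemma yields a point $\bp_{n+1}$ over $\rho_nD_2=\rho_{n+1}D_1$ with $|f_n(\bp_{n+1})|\ge\eta'$, where $\eta'$ does not depend on $n$. By \eqref{fn},
\[
|s_{n+1}-s_n|\le\varepsilon_n\sqrt{\log(1/\eta')}.
\]
Since $\sum\varepsilon_n<\infty$, the sequence $w(\bp_n)$ converges to a real number. We have thus found points of $\cZ$ such that
\[
\zeta_n\in\Sigma,\qquad|\zeta_n|\to\infty,\qquad\tau_n=t_{\zeta_n}(\kappa_n),\qquad\Sigma'\ni\kappa_n\to\kappa_\infty\in(0,\infty).
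\]

\smallskip
\emph{Step 3: passage to the limit.} Choose $q_n$ with $T(\zeta_n)q_n=\tau_nq_n$ and $\cC q_n=0$, normalized so that $v_n=(A-\zeta_n)q_n$ satisfies $\|v_n\|=1$. The sequence $\kappa_n$ is bounded, so \eqref{key} and \eqref{sector} give
\begin{equation}\label{limit}
\sum_{j\ge1}|k_j-\kappa_n|^2\Big(1+\frac{|\zeta_n|^2}{k_j(k_j+|\zeta_n|)}\Big)^2|\ip{v_n}{e_j}|^2\le c .
\end{equation}
Hence $v_n$ is bounded in $D(A)$. A subsequence converges in $H_0$ to some $v\in D(A)$ with $\|v\|=1$. For fixed $j$, the large bracket in \eqref{limit} tends to infinity. Therefore $(k_j-\kappa_\infty)\ip v{e_j}=0$ for every $j$, and $v$ is a Neumann eigenfunction.

We have $\|(A-\zeta_n)^{-1}\|\le1/\operatorname{Im}\zeta_n\le c/|\zeta_n|$, so
\[
\|Aq_n\|=\|(A-\zeta_n)^{-1}Av_n\|\le c/|\zeta_n| .
\]
It follows that $-\zeta_nq_n=v_n-Aq_n$ converges to $v$ in $H_0$ and is bounded in $D(A)$. It therefore converges to $v$ in $V$. Since $\cC q_n=0$, we obtain $\cC v=0$, contrary to $\Aone$.
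\end{proof}

\begin{proposition}\label{finite}
Under $\Aone$, the set $\cE_0$ is finite, and $\cE_\omega\cap(0,\ell]$ is finite for all $\omega\ge0$ and $\ell>0$.
\end{proposition}

\begin{proof}
Each $l\in\cE_\omega$ gives a point $(\lambda,l\lambda)\in\cZ$ with $\lambda\ne0$, and this point determines $l$. By Proposition~\ref{discrete}, it is enough to show that the points in question stay in a bounded set. This is clear for those with $0<\lambda\le\omega$ and $l\le\ell$.

Let $\lambda=-s<0$, and put $v=(A+s)q\ne0$. Then
\[
\big(\nu A+sA^{-1}+ls(A+s)^{-1}\big)v=-P(av).
\]
Taking the scalar product with $v$, we find an eigenvalue $k=k_j$ such that
\[
\nu k+\frac sk+\frac{ls}{k+s}\le b .
\]
All three terms are positive. Hence $k\le b/\nu$, then $s\le b^2/\nu$, and finally $ls\le b^2(1+b)/\nu$. These bounds do not depend on $l$.
\end{proof}

\subsection{Stabilization of the linearized and of the nonlinear system}

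We return to real spaces. The vector $\mathbf x\in\R^N$ in \eqref{fb} has components $x_j=(Y,Y_j)_*$. In the original variables,
\begin{equation}\label{xj}
x_j=\ip{\varphi-\varphi_\infty}{Gy_j}+\alpha_0\ip{\theta-\theta_\infty+l_0(\varphi-\varphi_\infty)}{Gz_j}.
\end{equation}
When $\mathbf Q$ is invertible, \eqref{fb} defines a bounded linear map from $\cH$ to $U$, so Lemma~\ref{wp} applies to the closed loop.

\begin{proposition}\label{stab}
Assume $\Aone$, $\Atwo$ and $l\notin\cE_\omega$, and let $\omega<\omega'<\min\{\beta,\lambda_{N+1}\}$. There are $\delta,c>0$ such that, for every $Y_o\in H_0\times H$ with $\|Y_o\|_*\le\delta$, the solution with the feedback \eqref{fb} satisfies
\[
\|Y(t)\|\le c\,e^{-\omega't}\|Y_o\|\qquad\text{for all }t\ge0 .
\]
In the linear case no smallness is needed.
\end{proposition}

\begin{proof}
We treat the nonlinear case. In the linear case all terms coming from $R$ are absent.

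\smallskip
\emph{The first $N$ modes.} By Lemma~\ref{hautus} we may set $\xi=\mathbf Q^{-1}\mathbf x$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. By \eqref{Q}, the Gram matrix of the $g_j$ equals $2\beta\mathbf Q-\Lambda\mathbf Q-\mathbf Q\Lambda$. Testing \eqref{weak} with $Y_1,\dots,Y_N$, we obtain
\[
\mathbf Q\xi'+\Lambda\mathbf Q\xi=-(2\beta\mathbf Q-\Lambda\mathbf Q-\mathbf Q\Lambda)\xi-\mathbf r,\qquad r_j:=\int_\Omega R(y)y_j .
\]
That is, $\xi'+(2\beta-\Lambda)\xi=-\mathbf Q^{-1}\mathbf r$. The $y_j$ are bounded, $|R(y)|\le c(y^2+y^4)$, and $2\beta-\lambda_j>\beta$. Hence
\begin{equation}\label{low}
\frac12\frac d{dt}|\xi|^2+\beta|\xi|^2\le c\,|\xi|\big(\|y\|^2+\|y\|_4^4\big).
\end{equation}

\smallskip
\emph{The nonlinear term.} Let $p=2+\frac2{d+2}\in(2,3)$. Distinguishing whether or not $|y|\ge6\|\varphi_\infty\|_\infty$, we see that
\[
yR(y)\ge\tfrac12y^4-c|y|^p .
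\]
The number $s=4/p-1\in(0,1)$ satisfies $s>d(1/2-1/p)$, so $H^s(\Omega)\subset L^p(\Omega)$. By interpolation and \eqref{interp},
\[
\|y\|_p\le c\|\nabla y\|^s\|y\|^{1-s}\le c\|\nabla y\|^{2/p}\|y\|_*^{1-2/p}.
\]
Consequently,
\begin{equation}\label{nonlin}
\int_\Omega yR(y)\ge\frac12\|y\|_4^4-c\|y\|_*^{p-2}\|\nabla y\|^2 .
\end{equation}

\smallskip
\emph{A Lyapunov functional.} Fix $\omega''\in(\omega',\lambda_{N+1})$. The eigenvector expansion gives $\fa(Y,Y)\ge\lambda_{N+1}\|Y\|_*^2-c|\xi|^2$. Take a convex combination of this inequality and \eqref{garding}, with a small weight on the latter. We find $\varepsilon>0$ such that
\[
\fa(Y,Y)\ge\omega''\|Y\|_*^2+2\varepsilon\|Y\|_\cV^2-c|\xi|^2 .
\]
Now test \eqref{weak} with $Y$. The right-hand side is at most
\[
c|\xi|\,\|Y\|_*\le(\omega''-\omega')\|Y\|_*^2+c|\xi|^2 .
\]
Together with \eqref{nonlin}, this yields, for some $c_2>0$,
\begin{equation}\label{energy}
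\frac12\frac d{dt}\|Y\|_*^2+\omega'\|Y\|_*^2+2\varepsilon\|Y\|_\cV^2+\frac12\|y\|_4^4\le c_2|\xi|^2+c\|Y\|_*^{p-2}\|Y\|_\cV^2 .
\end{equation}
Set $m=c_2/(\beta-\omega')$ and $W=\|Y\|_*^2+m|\xi|^2$. Then $W$ is comparable to $\|Y\|_*^2$. Adding $m$ times \eqref{low} to \eqref{energy}, we get
\[
\frac12W'+\omega'W+2\varepsilon\|Y\|_\cV^2+\frac12\|y\|_4^4\le c\big(W^{(p-2)/2}+W^{1/2}\big)\big(\|Y\|_\cV^2+\|y\|_4^4\big).
\]
So there is $W_0>0$ such that
\begin{equation}\label{lyap}
W'+2\omega'W+2\varepsilon\|Y\|_\cV^2\le0
\end{equation}
at almost every time at which $W\le W_0$. Choose $\delta$ so that $W(0)<W_0$. As $W$ is locally absolutely continuous, it never reaches $W_0$, and \eqref{lyap} holds for almost all $t>0$. In the linear case \eqref{lyap} holds without any restriction on $W$.

\smallskip
\emph{Conclusion.} Multiplying \eqref{lyap} by $e^{2\omega't}$ and integrating, we obtain
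\[
\int_0^\infty e^{2\omega't}\|Y(t)\|^2\,dt\le c\|Y_o\|_*^2\le c\|Y_o\|^2 .
\]
For $t\ge1$, \eqref{growth} gives
\[
\|Y(t)\|^2\le c\int_{t-1}^t\|Y(s)\|^2\,ds\le ce^{-2\omega't}\|Y_o\|^2 .
\]
For $t\le1$ we use \eqref{growth} with $s=0$.
\end{proof}

The next result shows that no other control strategy gives such an estimate under weaker conditions.

\begin{proposition}\label{nec}
Assume $\Aone$, and suppose that $\Atwo$ fails or that $l\in\cE_\omega$. There is a nonzero $\hat Y\in H_0\times H$ with the following property. Given $\omega'>\omega$ and $C>0$, if $\varepsilon>0$ is small enough, then no control $u\in L^2_{\rm loc}([0,\infty);U)$ makes the solution with $Y_o=\varepsilon\hat Y$ satisfy
\begin{equation}\label{false}
\|Y(t)\|\le Ce^{-\omega't}\|Y_o\|\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{hautus}, there is an eigenvector $\hat Y=(\hat y,\hat z)$ with eigenvalue $\lambda\le\omega$, such that $\|\hat Y\|_*=1$ and $\cC G\hat z=0$. For every control with values in $U$, the function $x=(Y,\hat Y)_*$ satisfies
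\[
x'+\lambda x=-\int_\Omega R(y)\hat y,\qquad x(0)=\varepsilon .
\]
Suppose that \eqref{false} holds. Then $e^{\lambda t}x(t)\to0$ as $t\to\infty$. In the linear case this is already a contradiction. In the nonlinear case it gives
\begin{equation}\label{eps}
\varepsilon\le c\int_0^\infty e^{\omega t}\big(\|y\|^2+\|y\|_4^4\big)\,dt .
\end{equation}
Test \eqref{weak} with $(y,0)$, so that the control does not appear. By \eqref{coer},
\[
\frac d{dt}\|y\|_*^2+\|y\|_4^4\le c\|Y\|^2 .
\]
Multiply by $e^{\omega t}$, integrate, and use \eqref{false} and $2\omega'>\omega$. We find that the right-hand side of \eqref{eps} is at most $c\varepsilon^2$, with $c$ independent of $\varepsilon$ and $u$. This is impossible for small $\varepsilon$.
\end{proof}

The change of unknowns \eqref{change} is an isomorphism for both norms $\|\cdot\|$ and $\|\cdot\|_*$. Propositions \ref{finite}, \ref{stab} and \ref{nec} therefore give the main result.

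\begin{theorem}\label{main}
Let $(\varphi_\infty,\theta_\infty)$ be any stationary solution and let $\omega\ge0$. Let $U=L^2(\Gamma_1)$, or more generally let $U$ be a closed subspace of $L^2(\Gamma_1)$ that satisfies $\Aone$. Define $\cE_\omega$ by \eqref{E}, with $a=F''(\varphi_\infty)$.
\begin{itemize}
\item[(i)] The set $\cE_0$ is finite, and $\cE_\omega$ has finitely many points in every bounded interval.

\item[(ii)] Suppose that $\Atwo$ holds, as it does if $\varphi_\infty$ is nondegenerate, and that $\gamma_0l_0\notin\cE_\omega$. Then there are $\omega'>\omega$ and $\delta,C>0$ with the following property. If $(\varphi_o,\theta_o)\in L^2(\Omega)\times L^2(\Omega)$ satisfies \eqref{mass} and
\[
\|(\varphi_o-\varphi_\infty,\theta_o-\theta_\infty)\|_*\le\delta,
\]
then the unique solution of the nonlinear problem \eqref{sys}--\eqref{ic} with the feedback \eqref{fb} satisfies
\begin{equation}\label{decay}
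\|(\varphi(t)-\varphi_\infty,\theta(t)-\theta_\infty)\|\le Ce^{-\omega't}\|(\varphi_o-\varphi_\infty,\theta_o-\theta_\infty)\|\qquad\text{for all }t\ge0 .
\end{equation}

\item[(iii)] Suppose that $\Atwo$ fails or that $\gamma_0l_0\in\cE_\omega$. Then, for all $\omega'>\omega$ and $C>0$, there are data satisfying \eqref{mass}, arbitrarily close to the target in $L^2(\Omega)\times L^2(\Omega)$, for which no control $u\in L^2_{\rm loc}([0,\infty);U)$ achieves \eqref{decay}.
\end{itemize}
The same statements hold for the linear system \eqref{yz} with $R=0$ and any real $a\in L^\infty(\Omega)$, without the smallness condition in {\rm(ii)}.

In particular, a nondegenerate stationary solution is locally exponentially stabilizable within its mass class for all but finitely many $l>0$. It is stabilizable at every rate for all $l$ outside the countable set $\bigcup_{n\in\mathbb N}\cE_n$.
\end{theorem}

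By Remark~\ref{compare}, the linear part of the theorem contains the decay statement of \cite[Theorem~2.1]{CGM}, with the necessary condition \eqref{mass} added and with \eqref{fb} in place of the feedback used there.

\begin{remark}\rm
One does not need to know $\cE_\omega$ in order to use the theorem. It suffices to compute the eigenvectors with $\lambda_j\le\omega$ and to form the matrix \eqref{Q}. By Lemma~\ref{hautus}, case (ii) occurs exactly when $\det\mathbf Q\ne0$.
\end{remark}

\section{Conclusions}

We have characterized the stationary solutions and couplings for which the heat flux on $\Gamma_1$ yields the local decay estimate \eqref{decay} for the nonlinear conserved phase field system. Besides conservation of mass, there are two obstructions. The first concerns only degenerate targets and does not depend on the coupling. The second occurs for finitely many couplings at most when some positive rate is sought, and for a locally finite set when the rate is prescribed. Whenever both are absent, the explicit feedback \eqref{fb} works. If the Neumann spectrum of $\Omega$ is simple, all this remains true with a single actuator chosen independently of the target.

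The nonlinear result is local, and our proof gives no bound on the number of points of $\cE_0$. Also, part (iii) of Theorem~\ref{main} excludes only estimates that are linear in the initial distance. Whether nonlinear effects can produce a weaker form of stabilization in the exceptional cases remains open.

\end{document}
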